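# Learning True Preferences without Observing User Attention: Minimax Regret in Music Streaming Recommendation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A listener who lets a song play may like it or may not be listening. Existing approaches to this *user attention bias* estimate attention and reweight the feedback, with no regret guarantee for the user's true preferences. This paper determines the minimax regret for those preferences. Suppose the attention probabilities $p_1,\dots,p_T$ are arbitrary and never observed. With $K$ candidate songs and any finite preference class $\mathcal F$, a learner with one tuning parameter has regret $O(\sqrt{K\log|\mathcal F|\sum_t1/p_t})$. A truncated form of this bound is optimal up to $O(\sqrt{\log K})$ for every attention sequence, even among learners told in advance when the user will listen. If attention may also vary by a fraction $\rho$ with the song played, the extra cost is $\Theta(\rho T)$. For linear preferences with a positive base rate of dislike, a polynomial-time algorithm is near-optimal for all attention sequences at once. Finally, we determine the regret when attention decays between skips. Decay as fast as the inverse square root of the time since the last skip costs nothing in order, and every faster power law changes the rate.

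**KEYWORDS:** user attention bias, contextual bandit, minimax regret, streaming recommendation

## 1 INTRODUCTION

Music services play songs automatically, often while the user is doing something else. A skip shows that the user heard a song and disliked it. A completed play is ambiguous. Zhang et al. [23] named this problem *user attention bias*. In their model, the probability of a skip is the probability of attention times the probability of dislike.

Their Neural Dueling Bandit (NDB) trains an attention network and uses it to reweight rewards. The reweighted reward is unbiased when the weight is exact, but the exact weight contains the unknown relevance probability. Their $O(T^{3/4})$ regret bound concerns a surrogate loss. This leaves the motivating question open: *how well can a recommender serve the user's true preferences, and how much does it lose by not seeing attention?*

Attention can change in every round, and each round gives one bit of feedback, so attention cannot in general be estimated. Minimizing skips is not enough either, since it discounts the rounds in which the user pays little attention. We show that the learner can nevertheless match one that sees attention. Define

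$$\Phi_D(p):=\inf_{b>0}\Big\{\frac Db+\sum_{t=1}^T\min\Big(1,\frac b{p_t}\Big)\Big\}\le2\sqrt{D\sum_{t=1}^T\frac1{p_t}}.\tag{1}$$

Our results are as follows.

1. **The minimax regret is $\Phi_D(p)$ with $D\approx K\log|\mathcal F|$, whether attention is hidden or announced** (Theorems 5.1 and 5.2). One number $b$ replaces the whole attention sequence. For general classes this number cannot be dispensed with (Proposition 5.3).
2. **For linear preferences, no information about attention is needed**, provided a random candidate is disliked with probability bounded away from zero. An algorithm costing $O(Kd^2)$ per round is near-optimal for every attention sequence simultaneously (Theorem 5.4).
3. **Attention that is renewed by skips has a sharp threshold.** In the attention simulator of [23], attention fades until the next skip, so good recommendations suppress their own feedback. Theorem 5.5 gives the regret for every decay curve. For the curve $s^{-\eta}$ with $0\le\eta\le1$, it is of order $T^{\max(1/2,\eta)}$.

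## 2 RELATED WORK

**User attention and missing feedback.** After [23], Dai et al. [9] developed a learned attention estimator for training on logged data. In bandits with censored or missing outcomes [14, 21], the learner sees which outcomes are missing. The position-based model has hidden examination, with probabilities tied to fixed positions [18]. Semiparametric bandits [17] allow an arbitrary *additive* confounder, which leaves the gaps between actions intact. Attention multiplies those gaps.

**Contextual bandits with general classes.** Exp4 [4] can be run on skips. Its guarantee gives true regret of order $\inf_b\{\sqrt{DT}/b+\#\{t:p_t<b\}\}$. Frameworks for hybrid environments [6, 20] allow a fixed parameter alongside an adversarial one. Their general bounds charge each round the worst-case complexity, which here is set by the least attentive round and gives at best $\sqrt{DT/\min_tp_t}$.

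For example, let $T^{3/4}$ rounds have attention $T^{-1/4}$ and the rest attention 1. These two bounds have orders $T^{3/4}$ and $T^{5/8}$, while Eq.(1) has order $T^{1/2}$. The quantity $1/p_t$ acts like a variance. Known variance-dependent bounds for general classes involve the eluder dimension [16], which does not appear here.

**Techniques.** We use inverse gap weighting [2, 12] and its first-order variant [11]. Our weight update is a form of exploration by optimization [13, 19], close to model aggregation [6, 20]. Its analysis adapts Hellinger tests for convex families [5]. The linear algorithm draws on online Newton steps [15], the elliptical potential [1], duels among plausible actions [17, 22], and leverage sampling [7]. Cancelling a common multiplicative factor by comparison goes back to Cox [8]. The lower bounds adapt standard constructions [3, 4, 10].

The new ingredients are an exploration inequality valid at all attention levels at once, an update that charges each round according to its own hidden attention, and confidence ellipsoids driven by attention checks.

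## 3 PROBLEM FORMULATION

### 3.1 Recommendation with Hidden Attention

We concatenate the listening sessions into $T$ rounds. A context $x$ describes the user and $K\ge2$ candidate songs. The user dislikes song $a\in[K]$ with probability $f^*(x,a)\in[0,1]$. The function $f^*$ belongs to a known class $\mathcal F$, with $2\le|\mathcal F|<\infty$ unless stated otherwise. Round $t$ proceeds as follows.

1. The environment chooses $x_t$, an **attention level** $p_t\in[0,1]$, and attention probabilities $\tilde p_t(a)\in[(1-\rho)p_t,\,p_t]$. These may depend arbitrarily on the past. Only $x_t$ is revealed.
2. The learner chooses a distribution $\pi_t$ and plays $a_t\sim\pi_t$.
3. The learner observes a skip indicator $y_t$, which equals 1 with probability $\tilde p_t(a_t)f^*(x_t,a_t)$.

This is the user model in Eq.(2) of [23], with play indicator $1-y_t$. The known parameter $\rho\in[0,1]$ limits how much the current song can affect attention. When $\rho=0$, attention may still depend on the user, the time, the candidate list, and all earlier songs and skips.

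We write $\mathbb E_t$ for expectation given everything that precedes the learner's random draw in round $t$. Logarithms are natural, and $b/0=\infty$.

### 3.2 True Regret

For $f\in[0,1]^K$, let $r(f,\pi):=\langle\pi,f\rangle-\min_af(a)$. The **true regret** is

$$\mathrm{Reg}:=\sum_{t=1}^Tr_t,\qquad r_t:=r(f^*(x_t,\cdot),\pi_t).$$

It counts disliked songs whether or not the user was listening. It is thus the regret for the "expected true reward" that [23] sets as the goal.

Rescaling $b$ in Eq.(1) shows that $\Phi_{cD}\le\sqrt c\,\Phi_D$ for $c\ge1$. Also, a round with zero attention adds at most 1 to $\Phi_D$.

## 4 ABW AND DAC: THE PROPOSED APPROACHES

### 4.1 Approach Overview

*Attention-Blind Weighting* (ABW) handles general classes. It has two ingredients: an exploration rule that suits every attention level, and a weight update in which each hypothesis uses its least favorable attention. *Dueling with Attention Checks* (DAC) is a closed-form algorithm for linear classes. All proofs are in Appendix A.

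### 4.2 Exploration using Skip-Rate Gaps

Fix a context and regard each hypothesis as a vector $f\in[0,1]^K$. For a vector $g$ of skip probabilities, write $g(a,1)=g(a)$ and $g(a,0)=1-g(a)$. The squared Hellinger distance between two such vectors under $\pi$ is

$$h_\pi(g,m):=1-\sum_{a,y}\pi(a)\sqrt{g(a,y)\,m(a,y)}.$$

A *specification* consists of compact convex sets $N_f$ of pairs (attention level, skip vector), prices $c_f(p,\pi)$, and a scale $\lambda$. We use the two specifications in Table 1, each with a parameter $b>0$. In both, the price is continuous, convex in $p$, and affine in $\pi$.

**Table 1: The two specifications.**

| Setting | $N_f$ | $c_f(p,\pi)$ | $\lambda$ |
|---|---|---|---|
| (I) Arbitrary attention | $\{(p,g):0\le p\le1,\ (1-\rho)pf\le g\le pf\}$ | $\rho+\frac{2b}{b+p}$ | $20K/b$ |
| (II) Known floor $\underline p$ | $\{(p,pf):\underline p\le p\le1\}$ | $\langle\pi,f\rangle\min(1,b/\underline p)$ | $42K/b$ |

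**Lemma 4.1 (One Distribution for All Attention Levels).** *Under either specification, for every forecast $m\in(0,1)^K$ there is a distribution $\pi$ such that*

$$r(f,\pi)\le c_f(p,\pi)+\lambda\,h_\pi(g,m)\quad\text{for all }f\in[0,1]^K\text{ and }(p,g)\in N_f.\tag{2}$$

The distribution is inverse gap weighting applied to forecast *skip rates*. Low attention shrinks the gaps between skip rates, which raises exploration by the required amount. Case (II) is a rescaled form of the per-round inequality of [11], and we include its proof for completeness.

### 4.3 Weight Modification using Least Favorable Attention

No forecast can track the true skip vector, because $p_t$ is arbitrary. The next lemma lets us use Eq.(2) without an accurate forecast.

**Lemma 4.2 (Valid Multipliers).** *Under either specification, for every strictly positive probability vector $w$ on a finite set of hypotheses, there are a distribution $\pi$ and multipliers $M_f(a,y)\ge0$ such that*

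$$\sum_fw_fM_f(a,y)\le1\quad\text{for all }a,y,\tag{3}$$

$$\sum_{a,y}\frac{\pi(a)\,g(a,y)}{\sqrt{M_f(a,y)}}\le1-\frac{r(f,\pi)-c_f(p,\pi)}\lambda\quad\text{for all }f\text{ and }(p,g)\in N_f.\tag{4}$$

*Terms with zero numerator are read as zero.*

Eq.(4) says that the true hypothesis gains weight whenever the regret exceeds the price of the round. Eq.(3) limits the total gain. In the variables $\pi(a)$ and $\pi(a)M_f(a,y)$, the two conditions form a convex feasibility problem.

**Algorithm 1: Attention-Blind Weighting (ABW)**

Initialize $w$ to be uniform on $\mathcal F$. In each round:

1. Observe $x_t$ and find $(\pi_t,M)$ satisfying Eq.(3) and Eq.(4).
2. Play $a_t\sim\pi_t$ and observe $y_t$.
3. Set $w_f\leftarrow w_fM_f(a_t,y_t)$, discard hypotheses of weight zero, and normalize.

### 4.4 Efficient Online Training with Attention Checks

**Linear model.** Let $\rho=0$. The candidates are vectors $x\in\mathbb R^d$ with $\|x\|\le1$. Their dislike probabilities are $\theta^*\cdot x\in[0,1]$, where $\|\theta^*\|\le S$. The mean $\bar x_t$ of the candidates satisfies $\bar f_t:=\theta^*\cdot\bar x_t\ge\kappa>0$. The bounds $S$ and $\kappa$ are known. Individual songs may have dislike probability zero.

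DAC measures only directions orthogonal to its current estimate. The predicted signal in such a direction is zero at every attention level, so a nonzero signal corrects the estimate with the right sign. The size of the correction depends on attention, so DAC shrinks its confidence ellipsoid only when an occasional random song is skipped.

**Algorithm 2: Dueling with Attention Checks (DAC)**

Given $\delta\in(0,1)$, set $L=\log(4T/\delta)$, $\beta=S^2+34dL/\kappa$, $\theta=0$ and $V=I$. In each round:

1. Project $\theta$ onto the halfspace $\{\theta:\theta\cdot\bar x\ge\kappa\}$ in the norm $\|\cdot\|_V$.
2. Let $x_0$ minimize $\theta\cdot x$ over the candidates. For each candidate $x$, compute
$$q(x)=\frac{\theta\cdot(x-x_0)}{\theta\cdot\bar x},\qquad\phi(x)=x-x_0-q(x)\bar x,\qquad\omega(x)=\sqrt\beta\,\|\phi(x)\|_{V^{-1}}.$$
3. Call $x$ *plausible* if $\kappa q(x)\le\omega(x)$. Let $x_1$ be a plausible candidate with the largest $\omega$. Set
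$$q=q(x_1),\qquad v=\frac{\phi(x_1)}{2+q},\qquad\ell=\|v\|_{V^{-1}}^2,\qquad u=\min(1,\beta\ell).$$
4. With probability $u/2$, run a **check**. Play a uniformly random candidate, and if it is skipped, set $V\leftarrow V+vv^\top/u$.
5. Otherwise run a **duel**. Play $x_1$, $x_0$, or a uniformly random candidate, with probabilities proportional to $1,1,q$. Let $z=y_t$ for the first option and $z=-y_t$ for the others. Set $\theta\leftarrow\theta+zV^{-1}v$.

The candidate $x_0$ is always plausible. With rank-one updates of $V^{-1}$, a round costs $O(Kd^2)$ arithmetic operations.

## 5 DISCUSSION

**Regret analysis.** The first theorem holds for adaptively chosen contexts and attention.

**Theorem 5.1 (Regret Upper Bound).** *For every $b>0$, ABW with specification (I) satisfies, with probability at least $1-\delta$,*

$$\mathrm{Reg}\le\rho T+\frac{10K\log(|\mathcal F|/\delta^2)}b+2\sum_{t=1}^T\min\Big(1,\frac b{p_t}\Big).$$

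*The inequality also holds in expectation with $\delta=1$. For a fixed sequence $p$, tuning $b$ gives $\mathbb E\,\mathrm{Reg}\le\rho T+O(\Phi_{K\log|\mathcal F|}(p))$.*

**Theorem 5.2 (Regret Lower Bound).** *For all $K\ge2$, $J\ge1$ and $\rho\in[0,1]$, there is a class $\mathcal F_J$ of size $K^J$ with the following properties. For every sequence $p\in[0,1]^T$ of attention levels:*

*(a) Every learner has $\mathbb E\,\mathrm{Reg}\ge\Phi_{JK}(p)/48$ on some instance. This holds even if it is told $p$ and the set of attentive rounds before play begins.*

*(b) Every learner that sees only contexts and skips has $\mathbb E\,\mathrm{Reg}\ge\rho T/2$ on some instance, even if it knows $p$.*

**Remark 1.** Since $JK=K\log|\mathcal F_J|/\log K$, the minimax regret over classes of a given size is $\Phi_{K\log|\mathcal F|}(p)+\rho T$, up to a factor $O(\sqrt{\log K})$. Part (b) with $\rho=1$ shows that some limit on song-dependent attention is necessary for learning.

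**Remark 2.** For an infinite class, one can use a sup-norm cover of radius $T^{-2}$ (Appendix A.3). For the sigmoid random-feature model of [23], with a bounded parameter in $\mathbb R^d$, this replaces $\log|\mathcal F|$ by $O(d\log T)$.

Up to constants, $b$ may be taken to be a power of two in $[1/T,1]$. Thus $O(\log\log T)$ bits of advice are worth as much as the entire attention sequence. For general classes, some advice is necessary.

**Proposition 5.3 (Necessity of Tuning).** *Let $K=2$, $\rho=0$ and $T=k^5$ for an integer $k\ge2$. There is a class of size $k^2+1$ such that, for every $D>0$, every learner given no information about $p$ has*

$$\mathbb E\,\mathrm{Reg}\ge\frac{T^{1/10}}{23\sqrt D}\,\Phi_D(p)$$

*on some instance with some sequence $p$.*

**Linear preferences.** In the model of Section 4.4, this obstacle disappears.

**Theorem 5.4 (Efficient and Adaptive Learning).**

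*(a) For adaptively chosen candidates and attention, DAC satisfies, with probability at least $1-\delta$,*

$$\sum_{t=1}^Tp_tr_t^2\le D_{\rm lin}:=\frac{432\,\beta dL}{\kappa^2},\qquad\text{and hence}\qquad\mathrm{Reg}\le\Phi_{D_{\rm lin}}(p).$$

*(b) Let $d\ge2$. For every $p$ and every learner, there is an instance with $S=1$, $\kappa=1/2$ and $2^{d-1}$ candidates on which $\mathbb E\,\mathrm{Reg}\ge\Phi_{(d-1)^2}(p)/32$. This holds even if the learner is told $p$ and the attentive rounds in advance.*

**Remark 3.** If $S^2\le d$, then $D_{\rm lin}=O(d^2L^2/\kappa^3)$. For constant $\kappa$, DAC is therefore within a factor $O(L)$ of the minimax regret, over candidate lists of unrestricted size, for every attention sequence at once. In particular, $\mathrm{Reg}=O(dL\sqrt{\sum_t1/p_t})$.

**Attention renewed by skips.** Let $\rho=0$. Let $s_t\ge1$ be $t$ minus the time of the last earlier skip, taken to be 0 if there is none. An environment *obeys* a nonincreasing curve $\alpha:\mathbb N\to[0,1]$ if $p_t\ge\alpha(s_t)$ in every round. Define

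$$W(n):=\min\Big(n,\frac1{\alpha(n)}\Big),\qquad\Psi_D(\alpha,T):=\max_{1\le n\le T}W(n)\min\Big(\frac Tn,\sqrt{\frac{DT}n}\Big).$$

**Theorem 5.5 (Regret for Every Decay Curve).**

*(a) Let $D=K\log|\mathcal F|$. Run ABW with specification (II), floor $\underline p=\alpha(s_t)$ and $b=D/\Psi_D(\alpha,T)$. In every environment obeying $\alpha$, it has $\mathbb E\,\mathrm{Reg}\le24\,\Psi_D(\alpha,T)$.*

*(b) For the class $\mathcal F_J$, every learner has expected regret at least $\Psi_{JK}(\alpha,T)/96$ over $2T$ rounds in some environment obeying $\alpha$.*

**Remark 4.** For $\alpha(s)=s^{-\eta}$ and $1\le D\le T$,

$$\Psi_D(\alpha,T)\asymp\begin{cases}\sqrt{DT},&0\le\eta\le1/2,\\D^{1-\eta}T^\eta,&1/2\le\eta\le1,\\T,&\eta\ge1.\end{cases}$$

So one algorithm attains the rate for a fully attentive user in every environment with $p_t\ge s_t^{-1/2}$. Exponential decay with no positive floor forces linear regret in the worst case.

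**Difference with NDB.** Our guarantees concern true preferences rather than a surrogate loss. They need no attention network, imputed attention labels, or importance weights. They do assume that the preference class contains $f^*$.

## 6 CONCLUSION

When the current song does not affect attention, hiding attention leaves the minimax true regret essentially unchanged. One tuning parameter suffices for general classes, and none is needed for linear classes with a positive base rate. The remaining costs come from low attention itself, from song-dependent attention, and from decay faster than $s^{-1/2}$ between skips. ABW enumerates the class, so it is a statistical result. A polynomial-time algorithm for sigmoid models and the best dependence on $\kappa$ for linear models remain open.

## A APPENDIX: DETAILED PROOFS

### A.1 Proof of Lemma 4.1

For $\gamma>0$, let $\pi(a)=1/(\nu+\gamma m(a))$, where $\nu$ is chosen to make $\pi$ a distribution. Some $\pi(a)$ is at least $1/K$, so $\nu\le K$. Summing $\pi(a)(\nu+\gamma m(a))=1$ over $a$ gives $\nu+\gamma\langle\pi,m\rangle=K$. Hence

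$$\langle\pi,m\rangle-m(a)=\frac{K-1/\pi(a)}\gamma,\qquad\frac1{\pi(a)}\le K+\gamma m(a).\tag{5}$$

Put $\epsilon(a)=|\sqrt{g(a)}-\sqrt{m(a)}|$ and $H=\sum_a\pi(a)\epsilon(a)^2$. Then $H\le2h_\pi(g,m)$, and

$$g(a)-m(a)\le2\sqrt{g(a)}\,\epsilon(a).\tag{6}$$

A star denotes evaluation at a minimizer of $g$. Suppose that $\mu\ge g^*$ and $\gamma\mu\ge K$. We claim that

$$5\gamma H\ge1\qquad\text{or}\qquad\langle\pi,m\rangle-g^*\le K/\gamma+\tfrac94\gamma\mu H.\tag{7}$$

If $m^*>4\mu$, then $(\epsilon^*)^2\ge m^*/4$ and $1/\pi^*\le\frac54\gamma m^*$, which gives the first alternative. Otherwise

$$m^*-g^*\le3\sqrt\mu\,\epsilon^*\le\frac1{\gamma\pi^*}+\tfrac94\gamma\mu\pi^*(\epsilon^*)^2,$$

and adding the identity in Eq.(5) gives the second.

*Specification (I).* Take $\gamma=2K/b$. Note that $2b/(b+p)\ge\min(1,b/p)$. If $p\le b$, the price is at least 1 and Eq.(2) is trivial.

Let $p>b$ and apply Eq.(7) with $\mu=p$. In the first alternative, $r(f,\pi)\le1\le5\gamma H\le\lambda h_\pi(g,m)$. In the second, Eq.(6) and $g\le p$ give $\langle\pi,g-m\rangle\le1/\gamma+\gamma pH$. Therefore

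$$r(g,\pi)\le(K+1)/\gamma+\tfrac{13}4\gamma pH\le b+5\gamma pH.$$

Since $f-\rho\le g/p\le f$, we have $r(f,\pi)\le\rho+r(g,\pi)/p$. Eq.(2) follows.

*Specification (II).* If $\underline p\le b$, any $\pi$ works, because $r(f,\pi)\le\langle\pi,f\rangle$. Otherwise let $\Gamma=3K\underline p/b\ge3K$, $\mu=\min_am(a)$ and $\gamma=\Gamma/\mu$. Eq.(5) gives $\langle\pi,m\rangle\le\mu+K\mu/\Gamma$. We claim that

$$\langle\pi,m\rangle-g^*\le K\mu/\Gamma+5\Gamma H.$$

This is immediate if $g^*\ge\mu$. Otherwise it follows from Eq.(7), whose first alternative now reads $\mu\le5\Gamma H$.

By Eq.(6), $\langle\pi,g-m\rangle\le\langle\pi,g\rangle/\Gamma+\Gamma H$. Also $\mu\le\langle\pi,m\rangle\le2\langle\pi,g\rangle+2H$. Combining these bounds,

$$p\,r(f,\pi)=r(g,\pi)\le\frac{3K}\Gamma\langle\pi,g\rangle+7\Gamma H.$$

Dividing by $p\ge\underline p$ gives Eq.(2). □

### A.2 Proof of Lemma 4.2

Fix $\varepsilon\in(0,1)$. Consider tuples $(\pi,(p_f,g_f)_f)$ with $(p_f,g_f)\in N_f$. They form a compact convex set. For such a tuple, put

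$$m=(1-\varepsilon)\sum_fw_fg_f+\varepsilon/2\in(0,1)^K.$$

Map the tuple to the set of all $(\pi',(p'_f,g'_f)_f)$ such that:

- $\pi'$ satisfies Eq.(2) for this $m$;
- each $(p'_f,g'_f)$ minimizes $h_\pi(g,m)+c_f(p,\pi)/(2\lambda)$ over $(p,g)\in N_f$.

This set is nonempty by Lemma 4.1 and compactness. It is convex because Eq.(2) is affine in the distribution and the minimized function is convex. The graph of the map is closed by continuity. Kakutani's theorem therefore gives a fixed point, which we use from now on.

Fix $f$ and $(p,g)\in N_f$. For $s\in[0,1]$, let $A(s)=1-h_\pi((1-s)g_f+sg,\,m)$. Minimality of $(p_f,g_f)$ and convexity of the price give

$$A(s)-A(0)\le s\,\frac{c_f(p,\pi)-c_f(p_f,\pi)}{2\lambda}.$$

In particular, $g_f(a,y)>0$ whenever $\pi(a)g(a,y)>0$, since otherwise the right derivative of $A$ at 0 would be $+\infty$. Differentiating at 0 gives

$$\sum_{a,y}\pi(a)g(a,y)\sqrt{\frac{m(a,y)}{g_f(a,y)}}\le1-h_\pi(g_f,m)+\frac{c_f(p,\pi)-c_f(p_f,\pi)}\lambda\le1-\frac{r(f,\pi)-c_f(p,\pi)}\lambda.$$

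The last step is Eq.(2) at $(p_f,g_f)$.

Set $M_f(a,y)=(1-\varepsilon)g_f(a,y)/m(a,y)$. Then Eq.(3) holds, and Eq.(4) holds with its right side multiplied by $(1-\varepsilon)^{-1/2}$. Since $0\le M_f\le1/w_f$, a subsequence of $(\pi,M)$ converges as $\varepsilon\to0$. The left side of Eq.(4) is lower semicontinuous in $(\pi,M)$, so the limit satisfies both conditions. □

### A.3 Proof of Theorem 5.1

The following argument applies to either specification. Write $M_t=M_{f^*}(a_t,y_t)$ and $c_t=c_{f^*}(p_t,\pi_t)$. The true attention level and skip vector lie in $N_{f^*}$, so Eq.(4) gives

$$\mathbb E_tM_t^{-1/2}\le e^{-(r_t-c_t)/\lambda}.$$

Thus $M_t>0$ almost surely, and $\prod_tM_t^{-1/2}e^{(r_t-c_t)/\lambda}$ has expectation at most 1.

By Eq.(3), normalization never decreases a weight. The weight of $f^*$ starts at $1/|\mathcal F|$ and never exceeds 1, so $\prod_tM_t\le|\mathcal F|$. Hence

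$$\mathbb E\exp\Big(\frac{\mathrm{Reg}-\sum_tc_t}\lambda\Big)\le\sqrt{|\mathcal F|}.\tag{8}$$

Under specification (I), $c_t\le\rho+2\min(1,b/p_t)$. Markov's inequality gives the high-probability bound, and Jensen's inequality gives the bound in expectation. □

*Infinite classes.* Let $b\le1$, $T\ge2$ and $\varepsilon=T^{-2}$. Run ABW on a sup-norm $\varepsilon$-cover, using the multipliers $M'=(1-\varepsilon)M+\varepsilon$. These satisfy Eq.(3), and $(M')^{-1/2}\le\min(\varepsilon^{-1/2},((1-\varepsilon)M)^{-1/2})$. For the cover element nearest to $f^*$, the skip probabilities are off by at most $\varepsilon$ and the regret by at most $2\varepsilon$. So Eq.(4) holds for the true feedback law and true regret with additive error $O(\sqrt\varepsilon)$. This adds $O(\lambda)$ to the bound.

### A.4 Proof of Theorem 5.2

The class $\mathcal F_J$ is indexed by $\tau\in[K]^J$ and has three kinds of contexts.

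- On a *hard* context $(i,\Delta)\in[J]\times[0,1]$, $f_\tau(a)=\frac12-\frac\Delta8\mathbf 1\{a=\tau_i\}$.
- On the *neutral* context, $f_\tau=0$.
- On the *ambiguous* context, $f_\tau(a)=1-\rho\mathbf 1\{a=\tau_1\}$.

Draw $\tau$ uniformly. Let $o_t$ indicate that the user is attentive in round $t$.

**Lemma A.1.** *Fix a set of hard rounds with gaps $\Delta_t$, and let all other rounds be neutral. Give the hard rounds independent uniform types $i_t$. Suppose that $(o_t)$ is independent of $\tau$, the types and the learner's randomness, and that $\mathbb E\sum_{t\text{ hard}}o_t\Delta_t^2\le JK$. Then every learner, even one told $(o_t)$, has $\mathbb E\,\mathrm{Reg}\ge\sum_{t\text{ hard}}\Delta_t/24$.*

*Proof.* Fix a hard round $t$. Condition on $i_t=i$, the earlier types, $(o_s)$, and the coordinates of $\tau$ other than $i$. Let $P_j$ be the law of the interaction up to $a_t$ when $\tau_i=j$. Let $P_0$ be its law when every song has dislike probability $1/2$ on contexts of type $i$.

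The Bernoulli divergence satisfies $\mathrm{kl}(\frac12,\frac12-\frac\Delta8)=-\frac12\log(1-\Delta^2/16)\le\Delta^2/30$. By the chain rule,

$$\sum_{j=1}^K\mathrm{KL}(P_0\|P_j)\le\frac B{30},\qquad B:=\sum_{s<t,\ s\text{ hard}}o_s\Delta_s^2\mathbf 1\{i_s=i\}.$$

Pinsker's and Jensen's inequalities give $\frac1K\sum_jP_j(a_t=j)\le\frac1K+\sqrt{B/(60K)}$. Since $\mathbb EB\le K$, the best song is played with probability at most $\frac12+60^{-1/2}<\frac23$. Every other song costs $\Delta_t/8$. □

*Part (a).* For any $D>0$, continuity gives a $b>0$ such that the gaps $\Delta_t=\min(1,b/p_t)$ satisfy $\sum_t\Delta_t=D/b$. Since $p_t\Delta_t\le b$,

$$\sum_tp_t\Delta_t^2\le D,\qquad\Phi_D(p)\le2\sum_t\Delta_t.\tag{9}$$

Take $D=JK$. Make every round hard, draw independent $o_t\sim\mathrm{Bernoulli}(p_t)$, and apply Lemma A.1.

*Part (b).* Always present the ambiguous context. Give song $\tau_1$ attention $p_t$, and give the other songs attention $(1-\rho)p_t$. Every song is then skipped with probability $(1-\rho)p_t$, so the learner's choices are independent of $\tau_1$. Its expected regret is $\rho(1-1/K)T$. □

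### A.5 Proof of Proposition 5.3

Split time into $k^2$ blocks of length $k^3$, and let the context be the block index. Put $\varepsilon=k^{-2}$.

- In instance 0, $f=(\frac12,1)$ and $p_t=\varepsilon$ throughout. Here $\Phi_D(p)\le2\sqrt{Dk^7}$.
- In instance $j\in[k^2]$, block $j$ has $f=(\frac12,0)$ and $p_t=\varepsilon$. The other blocks have $f=(\varepsilon/2,\varepsilon)$ and $p_t=1$. Here $\Phi_D(p)\le2\sqrt{2Dk^5}$.

Instances 0 and $j$ have the same skip probabilities, except that song 2 is never skipped in block $j$ of instance $j$.

If song 2 is played at least $k^4/4$ times in expectation in instance 0, the regret there is at least $k^4/8$.

Otherwise some block $j$ has fewer than $k^2/4$ expected plays of song 2. In instance 0, the probability that song 2 is skipped in that block is then at most $1/4$. The probability that it is played more than $k^3/2$ times in that block is also at most $1/4$. Couple the two instances using the same randomness. With probability at least $1/2$, the runs coincide and song 1 is played at least $k^3/2$ times in block $j$. So the regret in instance $j$ is at least $k^3/8$.

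In both cases, the ratio of the regret to $\Phi_D(p)$ is at least $\sqrt k/(16\sqrt{2D})$. □

### A.6 Proof of Theorem 5.4

*Part (a).* We use the following fact. For adapted $\xi_t\in[0,1]$, each of the inequalities

$$\sum_t\xi_t\le2\sum_t\mathbb E_t\xi_t+L,\qquad\sum_t\mathbb E_t\xi_t\le2\sum_t\xi_t+2L\tag{10}$$

fails with probability at most $e^{-L}\le\delta/4$. This follows from Markov's inequality, since $\mathbb E_te^{\xi_t}\le e^{2\mathbb E_t\xi_t}$ and $\mathbb E_te^{-\xi_t}\le e^{-\mathbb E_t\xi_t/2}$.

Set $z_t=0$ in check rounds. Note that $q\ge0$, $\|v\|\le1$ and $V\succeq I$, so $\ell\le1$.

**Step 1: checks count attention.** Let $\zeta_t=\ell_t/u_t$ if round $t$ is a skipped check, and $\zeta_t=0$ otherwise. Then $\zeta_t\in[0,1]$ and $\mathbb E_t\zeta_t=p_t\bar f_t\ell_t/2$. Round $t$ multiplies $\det V$ by $1+\zeta_t$, so $\sum_t\zeta_t\le2\log\det V_{T+1}$.

The trace of $V$ grows by at most $1/2$ per round in expectation. By Markov's inequality, $\operatorname{tr}V_{T+1}\le d+2T/\delta$ with probability at least $1-\delta/4$. In that case $\log\det V_{T+1}\le dL$.

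Apply the second inequality of Eq.(10) to $\zeta_t$. Apply the first to $z_t^2\ell_t$, whose conditional mean is at most $p_t\bar f_t\ell_t/\kappa$. With probability at least $1-3\delta/4$, we obtain

$$\sum_tp_t\bar f_t\ell_t\le12dL,\qquad\sum_tz_t^2\ell_t\le24dL/\kappa+L.\tag{11}$$

**Step 2: the ellipsoid contains $\theta^*$.** Let $Z=\|\theta-\theta^*\|_V^2$. Initially $Z\le S^2$, and the projection does not increase $Z$.

By construction, $\theta\cdot\phi(x)=0$ for every candidate. Put $\chi=\theta^*\cdot v=(\theta^*-\theta)\cdot v$. We have $|\chi|\le1$ because $\chi$ is a signed average of probabilities. If $Z\le\beta$, Cauchy–Schwarz also gives $\chi^2\le\beta\ell$, so $\chi^2\le u$.

The update changes $Z$ by exactly $Y+z^2\ell$, where

$$Y=\begin{cases}-2z\chi&\text{in a duel},\\\chi^2/u&\text{in a skipped check},\\0&\text{otherwise}.\end{cases}$$

Given a duel, $z$ has mean $p\chi$ and second moment at most $p$. Hence, when $Z\le\beta$,

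$$\mathbb E_tY=-(2-u)p\chi^2+\tfrac12p\bar f\chi^2\le-\tfrac12p\chi^2,\qquad\mathbb E_tY^2\le\tfrac92p\chi^2,\qquad|Y|\le2.$$

Using $e^x\le1+x+x^2$ for $|x|\le1$, we get $\mathbb E_te^{Y/9}\le1$.

Redefine $Y_t=0$ in rounds that start with $Z>\beta$. By the maximal inequality for nonnegative supermartingales, all partial sums of the $Y_t$ are at most $9L$ with probability at least $1-\delta/4$. On this event and Eq.(11), induction shows that in every round

$$Z\le S^2+9L+24dL/\kappa+L\le\beta.$$

**Step 3: regret.** For every candidate $x$,

$$\theta^*\cdot(x-x_0)=q(x)\bar f+\theta^*\cdot\phi(x),\qquad|\theta^*\cdot\phi(x)|\le\omega(x).$$

For the best candidate, the left side of the identity is nonpositive, so that candidate is plausible. Write $\omega=\omega(x_1)=(2+q)\sqrt{\beta\ell}$. It follows that $x_0$ has regret at most $\omega$, and $x_1$ has regret at most $2\omega+q\bar f$. A uniformly random candidate has regret at most $\bar f$. Since $q\le\omega/\kappa$, $\bar f\ge\kappa$ and $u\le\sqrt{\beta\ell}$,

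$$r_t\le\frac{3\omega+2q\bar f}{2+q}+\frac{u\bar f}2\le\frac{6\bar f\sqrt{\beta\ell}}\kappa.$$

Squaring and using Eq.(11) gives $\sum_tp_tr_t^2\le432\beta dL/\kappa^2$.

Finally, $r_t\le\min(1,b/p_t)+p_tr_t^2/b$ for every $b>0$, as one sees by considering whether $r_t\le b/p_t$. Summing over $t$ and taking the infimum over $b$ proves (a).

*Part (b).* Let $k=d-1$, and take the gaps in Eq.(9) with $D=k^2$. For $\sigma,\tau\in\{\pm1\}^k$, define

$$x_t(\sigma)=\frac1{\sqrt2}\Big(1,\frac{\Delta_t\sigma}{\sqrt k}\Big),\qquad\theta_\tau=\sqrt2\Big(\frac12,-\frac\tau{8\sqrt k}\Big).$$

The dislike probability is $\frac12-\Delta_t\langle\sigma,\tau\rangle/(8k)\in[\frac38,\frac58]$, and its mean over the candidates is $\frac12$. Each coordinate with $\sigma_j\ne\tau_j$ costs $\Delta_t/(4k)$.

Draw independent $o_t\sim\mathrm{Bernoulli}(p_t)$ and reveal them. Flipping $\tau_j$ changes each dislike probability by $\Delta_t/(4k)$. We have $\mathrm{kl}(u,v)\le(u-v)^2/(v(1-v))$, so the divergence between the two interaction laws is at most

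$$\sum_tp_t\frac{4\Delta_t^2}{15k^2}\le\frac4{15}.$$

By Pinsker's inequality, their total variation distance is below $1/2$. For uniform $\tau$, each coordinate is therefore wrong with probability at least $1/4$ in each round. Thus $\mathbb E\,\mathrm{Reg}\ge\sum_t\Delta_t/16\ge\Phi_{k^2}(p)/32$. □

### A.7 Proof of Theorem 5.5

*Part (a).* Write $R=\Psi_D(\alpha,T)$, and note that $D\ge1$. We may assume $R<T$, since $\mathrm{Reg}\le T$. For every $n\le T$, either $W(n)T/n\le R$ or $W(n)^2DT/n\le R^2$. Since $b=D/R$, in both cases

$$\frac{W(n)}n\min(1,bW(n))\le\frac RT.\tag{12}$$

Eq.(8) and Jensen's inequality give $\mathbb E\,\mathrm{Reg}\le21R+\mathbb E\sum_tc_t$. We bound the prices in two groups.

Suppose first that $s_t\alpha(s_t)\ge1$. Then $W(s_t)=1/\alpha(s_t)$ and $\langle\pi_t,f^*(x_t,\cdot)\rangle\le W(s_t)\,\mathbb E_ty_t$. By Eq.(12), $c_t\le(R/T)\,\mathbb E_t[s_ty_t]$. The intervals between skips are disjoint, so $\sum_ts_ty_t\le T$. These rounds contribute at most $R$ in expectation.

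Suppose instead that $s_t\alpha(s_t)<1$. Let $n=\min(T,\lfloor1/\alpha(s_t)\rfloor)\ge s_t$. Monotonicity gives $\alpha(n)\le1/n$, so $W(n)=n$. If $n=T$, then $R\ge T$, which we excluded. Hence $1/\alpha(s_t)\le2n$, and Eq.(12) gives $c_t\le2\min(1,bn)\le2R/T$. These rounds contribute at most $2R$.

*Part (b).* Fix $n\le T$. Use $N=\lfloor T/n\rfloor$ blocks of length $2n$, and put $\Delta=\min(1,\sqrt{JK/N})$.

Each block begins with $n$ neutral rounds. It then presents hard rounds with gap $\Delta$, uniform types and attention $\alpha(n)$. The hard rounds stop after the first attentive one, or at the end of the block. All remaining rounds are neutral, and neutral rounds have attention 1.

No skip occurs in a neutral or inattentive round. Every hard round therefore has $s_t>n$, and the environment obeys $\alpha$.

The schedule is independent of $\tau$, the types and the learner. Each block has at most one attentive hard round, so $\sum_{t\text{ hard}}o_t\Delta^2\le JK$. The expected number of hard rounds in a block is

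$$\sum_{i=0}^{n-1}(1-\alpha(n))^i\ge(1-e^{-1})W(n)\ge W(n)/2.$$

Apply Lemma A.1 conditionally on the schedule. Since $N\ge T/(2n)$,

$$\mathbb E\,\mathrm{Reg}\ge\frac{N\Delta W(n)}{48}\ge\frac{W(n)}{96}\min\Big(\frac Tn,\sqrt{\frac{JKT}n}\Big).$$

Maximizing over $n$ completes the proof. □
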